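# Second-Order Size of Self-Normalized Tests in (Quantile, Expected Shortfall) Regressions for Time Series

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the size error of self-normalized tests in time series quantile and expected shortfall regressions. For a Gaussian mean, this error is known to be of order about $n^{-1}$. We show that in quantile regressions the two-sided expanding-window test has an error of exact order $n^{-1/2}$, even for independent data. The leading term is explicit and implies over-rejection at all sufficiently small nominal levels. In expected shortfall regressions estimated by least squares on the quantile exceedances, we characterize exactly when this term vanishes. We also prove that two bandwidth-free procedures have size error $O(n^{-1+\eta})$ for every $\eta>0$ under serial dependence. One uses disjoint windows for quantiles, and the other an orthogonal second step for expected shortfall.

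## 1 Motivation

Standard errors in time series quantile regressions (QR) and expected shortfall (ES) regressions involve both a conditional density and a long-run variance. Hoga and Schulz (2025) avoid estimating either. They apply the self-normalization (SN) of Shao (2010), which divides the estimation error by the variation of expanding-window estimates. They prove first-order validity and argue from simulations that accurate size is the principal benefit of the method.

The theoretical case for accurate size comes from the sample mean, where SN is the test of Kiefer, Vogelsang and Bunzel (2000). In the Gaussian location model, tests of this type have size error $O(n^{-1})$, up to at most a logarithm (Jansson, 2004; Sun, Phillips and Jin, 2008; Zhang and Shao, 2013). Gonçalves and Vogelsang (2011) give upper bounds for non-Gaussian means. For QR, Hwang and Valdés (2025) and Chen et al. (2026) derive fixed-smoothing limits of Wald statistics. We know of no expansion of the rejection probability of the SN test in either QR or ES regressions.

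Our main contribution is such an expansion. It shows that the accuracy found for the mean does not carry over. If $\mathcal T_n$ is the SN statistic and $\mathcal W$ its pivotal limit, then
$$P\{\mathcal T_n>c\}=P\{\mathcal W>c\}+n^{-1/2}\Psi(c)+O(n^{-5/8+\eta}).$$
The function $\Psi$ is explicit, and it vanishes identically if and only if the estimator's influence function has no jump at the quantile. In QR there is always a jump. For the ES estimator of Hoga and Schulz there is one whenever the quantile and ES slopes differ, except for a single linear combination of the coefficients.

The term $\Psi$ arises from a jump combined with overlapping windows, and we show that removing either ingredient restores an error of $O(n^{-1+\eta})$. For QR, this is achieved by the disjoint-window $t$-test of Ibragimov and Müller (2010). For ES, it is achieved by applying SN to the orthogonal two-step estimator of Barendse (2023).

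The closest higher-order results for quantiles are the following. For independent data, studentizing with a difference quotient gives coverage errors of order about $n^{-2/3}$ (Hall and Sheather, 1988; Portnoy, 2012), and De Angelis, Hall and Young (1993) expand the distribution of a single median regression estimator. Portnoy also points out that the $n^{-1/4}$ remainder of Bahadur (1966) and Kiefer (1967) should affect smooth procedures only through its square. Under dependence, Lahiri and Sun (2009) prove a Berry–Esseen bound for one sample quantile. The second-order bias of QR is studied by Franguridi, Gafarov and Wüthrich (2021) and, in serially dependent panels, by Chiang and Wu (2026). He and Lam (2021) obtain $O(n^{-1})$ errors for disjoint batches. They assume an Edgeworth expansion or a smooth function of means, and under dependence they use gaps or regeneration cycles.

The SN statistic instead depends jointly on a number of non-smooth estimators that is proportional to $n$. At order $n^{-1/2}$, even the few observations interpolated by each fit could matter. We control them by averaging over the signs of observations far from the fitted hyperplane, and we handle the discontinuity of the test by regression equivariance.

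Section 2 treats QR, Section 3 treats ES regressions, and Section 4 concludes. All proofs are in the Appendix.

## 2 Quantile Regressions

### 2.1 The Linear Quantile Regression Model

Let $X_t=(1,x_t')'\in\mathbb R^k$, $k\ge1$, and
$$Y_t=X_t'\alpha_0+\varepsilon_t,\qquad Q_\tau(\varepsilon_t\mid X_t)=0,\qquad\tau\in(0,1).$$
Put $\psi(u)=\tau-1\{u\le0\}$, $\rho(u)=u\psi(u)$ and $\psi_t=\psi(\varepsilon_t)$. The estimator $\hat\alpha_j$ minimizes $\sum_{t\le j}\rho(Y_t-X_t'\alpha)$. Ties are resolved by taking the lexicographically smallest minimizer, which for $k=1$ is the usual sample quantile.

Fix $a\ne0$ and a trimming fraction $\epsilon\in(0,1)$. Under the null, the SN statistic for $a'\alpha_0$ is
$$\mathcal T_n=\frac{n\{a'(\hat\alpha_n-\alpha_0)\}^2}{n^{-2}\sum_{j=\lfloor n\epsilon\rfloor+1}^nj^2\{a'(\hat\alpha_j-\hat\alpha_n)\}^2}.\tag{1}$$
We read $\mathcal T_n>c$ as saying that the numerator exceeds $c$ times the denominator.

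**Assumption 1 (Serial Dependence).** For some latent process $H_t$, possibly absent, $Z_t=(\varepsilon_t,x_t,H_t)$, $t\in\mathbb Z$, is a strictly stationary Markov chain of finite order $p$. Its $\beta$-mixing coefficients decay geometrically.

**Assumption 2 (Transition Density).** The state space is $\mathbb R\times\mathcal X\times\mathcal H$, with $\mathcal X\subset\mathbb R^{k-1}$ open and $\mathcal H$ Polish. There is a strictly positive transition density $\pi(z_t\mid z_{t-1},\dots,z_{t-p})$ with respect to the product of Lebesgue measure and a $\sigma$-finite measure on $\mathcal H$. The function $\log\pi$ is infinitely differentiable in $(\varepsilon_t,\dots,\varepsilon_{t-p})$. Each of these derivatives of order at least one, evaluated along the chain, has finite moments of all orders.

**Assumption 3 (Moments).** $X_t$ has finite moments of all orders, and the long-run covariance matrix $J$ of $X_t\psi_t$ is positive definite.

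Write $f(\cdot\mid X_t)$ for the conditional density of $\varepsilon_t$. Then $D=E[f(0\mid X_t)X_tX_t']$ is positive definite, and we put $\Omega=D^{-1}JD^{-1}$.

The assumptions allow autocorrelated $\psi_t$, conditional heteroskedasticity, and feedback from errors to later regressors. No moments of $\varepsilon_t$ are needed. An example is $\varepsilon_t=\sigma(x_t)\{e_t-Q_\tau(e_t)\}$, where $x_t$ and $e_t$ are independent stable Gaussian autoregressions and $\sigma(\cdot)$ is bounded away from zero. The conditions are stronger than those for first-order validity. In particular, they exclude discrete regressors and lagged dependent variables.

### 2.2 The Size of Self-Normalized Tests in QR

We define $\Psi$ in a form that also covers ES. Consider a centered influence function
$$\phi_t=\phi_0(X_t)+\kappa(X_t)1\{\varepsilon_t>0\}+\phi_1(X_t)\varepsilon_t^+\tag{2}$$
with long-run variance $\omega>0$, where $u^+=\max(u,0)$. We call $\kappa$ its *jump*. In QR,
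$$\phi_t=a'D^{-1}X_t\psi_t,\qquad\kappa(X_t)=a'D^{-1}X_t.$$

Let $(W,\mathbf W)$ be a Brownian motion in $\mathbb R^{1+k}$ whose covariance matrix is the long-run covariance matrix of $(\phi_t/\sqrt\omega,\ D^{-1}X_t\psi_t)$. Put
$$U(s)=\frac{W(s)}s-W(1),\quad\mathbf U(s)=\frac{\mathbf W(s)}s-\mathbf W(1),\quad V=\int_\epsilon^1s^2U(s)^2ds,\quad\mathcal W=\frac{W(1)^2}V.$$
The jump enters through the seminorm
$$\Gamma(v)=\omega^{-1}E\big[f(0\mid X_t)\,\kappa(X_t)^2\,|X_t'v|\big],\qquad v\in\mathbb R^k,$$
and the random kernel
$$\Delta(s,u)=\frac12\Big\{\Gamma(\mathbf U(s))+\Gamma(\mathbf U(u))-\frac{\Gamma(\mathbf U(s)-\mathbf U(u))}{s\vee u}\Big\}.$$
With
$$\mathcal A=\int_\epsilon^1s^2\Delta(s,s)\,ds,\qquad\mathcal B=\int_\epsilon^1\!\!\int_\epsilon^1s^2u^2U(s)U(u)\Delta(s,u)\,ds\,du,$$
define
$$\Psi(c)=E\Big[\sqrt{\frac c{2\pi V}}\;e^{-cV/2}\Big\{\Big(c+\frac1V\Big)\mathcal B-\mathcal A\Big\}\Big].\tag{3}$$

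**Theorem 1.** *Suppose Assumptions 1–3 hold.*

*(i) For every $\eta>0$,*
$$\sup_{c>0}\big|P\{\mathcal T_n>c\}-P\{\mathcal W>c\}-n^{-1/2}\Psi(c)\big|=O(n^{-5/8+\eta}).\tag{4}$$

*(ii) $\Psi$ is bounded and real analytic on $(0,\infty)$, and*
$$\liminf_{c\to\infty}\frac{\Psi(c)}{c\,P\{\mathcal W>c\}}>0.\tag{5}$$

**Proof:** See Appendix A. ∎

Thus, for every process satisfying the assumptions, the size error has exact order $n^{-1/2}$ at all but an isolated set of nominal levels. At each sufficiently small level the test over-rejects in large samples. Two-sidedness cancels the usual skewness and bias terms, but it does not cancel $\Psi$.

To see where the term comes from, note that about $\sqrt n$ observations lie between the hyperplanes fitted on two overlapping windows. Their positions determine how far apart the two fits are. The denominator of (1) therefore contains an implicit density estimate with bandwidth $n^{-1/2}$, whose relative variance is of order $n^{-1/2}$.

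**Example 1.** For a sample quantile ($k=1$), $\Gamma(\mathbf U(s))=|U(s)|/\sqrt J$. The leading size error is $\Psi_\epsilon(c)/\sqrt{nJ}$, where $\Psi_\epsilon$ depends only on $\epsilon$. For independent data $J=\tau(1-\tau)$, so this term is distribution-free and grows toward the tails.

We do not determine the sign of $\Psi$ at a given level such as 5%, but (3) can be simulated for any given design. As an informal comparison, Table 1 of Hoga and Schulz (2025) reports SN sizes of 3.2, 3.9, 4.1 and 4.4 percent for $\tau=0.5$, uncorrelated errors and $n=100,200,500,1000$. Multiplied by $\sqrt n$, the shortfalls from 5 percent are about 18, 16, 20 and 19. This agrees with the rate in (4), although their scale function can vanish, so their design is not literally covered.

### 2.3 Disjoint Windows

Fix $q\ge1$ and let $m=\lfloor n/q\rfloor$. Denote by $\hat\alpha^{(i)}$ the QR estimator on the window $A_i=\{(i-1)m+1,\dots,im\}$.

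**Theorem 2.** *Under Assumptions 1–3, for every $\eta>0$,*
$$\sup_{\mathcal E=-\mathcal E}\Big|P\big\{\big(\sqrt m(\hat\alpha^{(i)}-\alpha_0)\big)_{i\le q}\in\mathcal E\big\}-N(0,I_q\otimes\Omega)(\mathcal E)\Big|=O(n^{-1+\eta}),$$
*where the supremum is over all symmetric Borel sets in $\mathbb R^{qk}$.*

**Proof:** See Appendix A. ∎

**Corollary 1.** *Let $q\ge2$, and let $\mathsf t_n$ be the one-sample $t$-statistic of the $q$ numbers $a'(\hat\alpha^{(i)}-\alpha_0)$. Under Assumptions 1–3, with $t_{q-1}$ a Student variable,*
$$\sup_{x>0}\big|P\{|\mathsf t_n|>x\}-P\{|t_{q-1}|>x\}\big|=O(n^{-1+\eta}).$$

**Proof:** The rejection region is a symmetric set. ∎

The same argument covers Hotelling's test of several restrictions. Neither a smoothed objective nor gaps between windows are needed.

## 3 Expected Shortfall Regressions

### 3.1 The Linear ES Regression Model

In addition to the QR, suppose that
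$$Y_t=X_t'\beta_0+\xi_t,\qquad E[\xi_t1\{\varepsilon_t>0\}\mid X_t]=0.$$
Hoga and Schulz (2025) use least squares on the exceedances,
$$\hat\beta_j=\arg\min_\beta\sum_{t\le j}1\{Y_t>X_t'\hat\alpha_j\}(Y_t-X_t'\beta)^2.$$
We set $\hat\beta_j=\hat\alpha_j$ if this minimizer is not unique. The orthogonal estimator (Barendse, 2023; He, Tan and Zhou, 2023) is
$$\tilde\beta_j=\hat\alpha_j+\frac1{1-\tau}\Big(\sum_{t\le j}X_tX_t'\Big)^{-1}\sum_{t\le j}X_t(Y_t-X_t'\hat\alpha_j)^+.$$

Put $\gamma=\beta_0-\alpha_0$, $D_*=E[X_tX_t']$, $b=(1-\tau)^{-1}D_*^{-1}a$ and $\Lambda=E[f(0\mid X_t)(X_t'\gamma)X_tX_t']$. The influence functions of $a'\hat\beta_n$ and $a'\tilde\beta_n$ are
$$\phi_t=b'\big(X_t\xi_t1\{\varepsilon_t>0\}+\Lambda D^{-1}X_t\psi_t\big),\qquad\tilde\phi_t=b'X_t\{\varepsilon_t^+-(1-\tau)X_t'\gamma\}.\tag{6}$$
Both have the form (2), because $\xi_t=\varepsilon_t-X_t'\gamma$. The second has no jump, while the first has jump
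$$\kappa(X_t)=b'\big(\Lambda D^{-1}X_t-X_tX_t'\gamma\big).\tag{7}$$

### 3.2 The Size of Self-Normalized ES Tests

**Assumption 3\* (Moments).** Assumption 3 holds, $\varepsilon_t$ has finite moments of all orders, and the influence function of the estimator under consideration has positive long-run variance.

**Theorem 3.** *Suppose Assumptions 1, 2 and 3\* hold. Let $\mathcal T_n$ be (1) with $(\hat\beta_j,\beta_0)$ in place of $(\hat\alpha_j,\alpha_0)$, and compute $\Psi$ from $\phi_t$ in (6) and $\kappa$ in (7).*

*(i) The expansion (4) holds.*

*(ii) $\Psi\equiv0$ if and only if the slope coefficients of $\alpha_0$ and $\beta_0$ coincide or $a$ is proportional to $E[X_t]$.*

*(iii) In all other cases the zeros of $\Psi$ are isolated. If also $\operatorname{Cov}(\mathbf W(1),W(1))\ne0$, then (5) holds.*

**Proof:** See Appendix B. ∎

Hence the test of an ES slope has an $n^{-1/2}$ error whenever the covariates affect the distance between the quantile and the ES. This is the case in which an ES regression tells us something about covariate effects that the QR does not. Changing the second step removes the error.

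**Theorem 4.** *Suppose Assumptions 1, 2 and 3\* hold. Let $\tilde{\mathcal T}_n$ be (1) with $(\tilde\beta_j,\beta_0)$ in place of $(\hat\alpha_j,\alpha_0)$. For every $\eta>0$,*
$$\sup_{c>0}\big|P\{\tilde{\mathcal T}_n>c\}-P\{\mathcal W>c\}\big|=O(n^{-1+\eta}).$$

**Proof:** See Appendix B. ∎

This test uses the same windows, first-step estimates and critical values as the test in Theorem 3. The two estimators generally have different asymptotic variances, so the comparison concerns size only.

## 4 Conclusion

Expanding-window SN avoids explicit density estimation at the cost of an $n^{-1/2}$ size error whenever the influence function jumps. Disjoint windows in QR and an orthogonal second step in ES regressions reduce the error to nearly $n^{-1}$, still without a bandwidth. We do not claim that the exponent $5/8$ in (4) is sharp. Models with lagged dependent variables remain open.

# Appendix

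Write $[j]=\{1,\dots,j\}$. Expanding-window indices $i,j$ range over $\lfloor n\epsilon\rfloor+1,\dots,n$. The letter $C$ denotes constants, and $Q$ denotes scalar or vector quadratic forms with bounded nonrandom coefficients. Both may change from line to line.

An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-C})$ for every $C$. We write $Y\prec a_n$, or $Y=O_\prec(a_n)$, if $\|Y\|\le n^\eta a_n$ w.o.p. for every $\eta>0$. Such bounds are uniform in time indices and index sets. Every variable that we integrate has a second moment bounded by a power of $n$. Hence these bounds pass to expectations and conditional expectations, and exceptional events can be ignored.

A variable $g_t$ is *local* if it is a function of $Z_{t-p},\dots,Z_{t+p}$ whose moments of each order are bounded uniformly in $t$ and $n$. Given $t$, let $B_l=\{s:|s-t|\le l\lceil\log^2n\rceil\}$. We use two standard consequences of geometric $\beta$-mixing.

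First, the observations in an interval and those at distance at least $\frac12\log^2n$ from it are independent up to a total variation error $O(n^{-C})$ for every $C$. We call this *decoupling*. Second, for local $g_t$ with $Eg_t^2\le\varsigma^2$ and any $A\subset[n]$,
$$\sum_{t\in A}(g_t-Eg_t)\prec1+\varsigma|A|^{1/2}.\tag{A.1}$$
To see this, truncate at $n^\eta$ and split the sum into residue classes modulo $\lceil\log^2n\rceil$. Couple each class with independent variables and apply Bernstein's inequality.

A *kernel of order $r$* is an even $C^\infty$ function supported in the unit ball, with integral one and vanishing moments of orders $1,\dots,r-1$. For $\Phi:\mathbb R^d\to\mathbb R$, put
$$\|\Phi\|_r=\sum_{l=0}^r\sum_{j_1,\dots,j_l}\sup_x\frac{|\partial_{j_1}\cdots\partial_{j_l}\Phi(x)|}{(1+|x|_\infty)^{C_0}}.$$
The lemmas hold for every fixed $C_0$. A dot denotes contraction of tensors.

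## A Proofs of Theorems 1 and 2

We state six lemmas, which are proved in Appendices C and D.

**Lemma 1.** *(i) For $h\subset\mathbb Z$ of fixed size, let $f_h$ be the conditional density of $(\varepsilon_t)_{t\in h}$ given all other coordinates of the process. The supremum of each derivative of $f_h$, including $f_h$ itself, has all moments, uniformly in $h$. The density $f_t=f_{\{t\}}$ depends only on $Z_{t-p},\dots,Z_{t+p}$. If the points of $h$ are more than $p$ apart, then $f_h=\prod_{t\in h}f_t$.*

*(ii) Fix $e\in\mathbb R^k$. For measurable $|F|\le1$, each derivative of*
$$y\mapsto EF\big((\varepsilon_t+n^{-1/2}yX_t'e,\ X_t)_{t\in[n]}\big)$$
*is $\prec1$, uniformly in $F$ and $y$.*

**Lemma 2.** *Let $\ell=n^{-1/2}\sum_{t\in[n]}g_t\in\mathbb R^d$, where $d\le Cn$ and the coordinates of $g_t$ are centered and local. Let $G$ be centered Gaussian, with covariances within $O_\prec(n^{-1})$ of those of $\ell$. Then:*

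*(i) $E\Phi(\ell)-E\Phi(G)\prec n^{-1/2}\|\Phi\|_3$.*

*(ii) $E\Phi(\ell)-E\Phi(G)=\frac16E[\ell^{\otimes3}]\cdot E\nabla^3\Phi(G)+O_\prec(n^{-1}\|\Phi\|_6)$, and the entries of $E[\ell^{\otimes3}]$ are $\prec n^{-1/2}$.*

*(iii) Changing the covariance matrix of $G$ by $\Sigma_1$, with entries bounded by $\varsigma\le1$, changes $E\Phi(G)$ by $\frac12\Sigma_1\cdot E\nabla^2\Phi(G)+O_\prec(\varsigma^2\|\Phi\|_4)$.*

From now on $A\subset[n]$ has size at least a fixed fraction of $n$. Put
$$d_t(\delta)=1\{\varepsilon_t>X_t'\delta\}-1\{\varepsilon_t>0\},\qquad S_A(\delta)=\sum_{t\in A}X_t\psi(\varepsilon_t-X_t'\delta).$$
For an *offset* $v\in\mathbb R^k$, let $\hat\delta_A(v)$ be the lexicographically smallest minimizer of
$$\sum_{t\in A}\rho(\varepsilon_t-X_t'\delta)-v'\delta\qquad\text{over }\|\delta\|\le1.$$
Abbreviate $\hat\delta_j=\hat\delta_{[j]}(0)$ and $\hat d_{tj}(w)=d_t\big(\hat\delta_{[j]\setminus\{t\}}(wX_t)\big)$.

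**Lemma 3.** *(i) Suppose $c(X_t)$ has all moments, and let $M_A(\delta)=\sum_{t\in A}\{c(X_t)d_t(\delta)-E[c(X_t)d_t(\delta)]\}$. Simultaneously on the unit ball,*
$$M_A(\delta_1)-M_A(\delta_2)\prec1+(n\|\delta_1-\delta_2\|)^{1/2}.$$

*(ii) Simultaneously for offsets of norm at most $C\sqrt n$, and for any choice of minimizers,*
$$\hat\delta_A(v)\prec n^{-1/2},\qquad|A|D\hat\delta_A(v)=S_A(0)+v+O_\prec(n^{1/4}),$$
$$|A|D\{\hat\delta_A(v_1)-\hat\delta_A(v_2)\}=v_1-v_2+O_\prec(1+\|v_1-v_2\|^{1/2}).\tag{A.2}$$
*If $|B|,v_1,v_2\prec1$, then $\hat\delta_A(v_1)-\hat\delta_{A\setminus B}(v_2)\prec n^{-1}$.*

*(iii) W.o.p., $\hat\delta_j=\hat\alpha_j-\alpha_0$ and*
$$\hat d_{tj}(\tau)=d_t(\hat\delta_j),\qquad\sum_{t\le j}X_t\Big\{\psi_t+\int_{\tau-1}^\tau\hat d_{tj}(w)\,dw\Big\}=0.\tag{A.3}$$
*The integral equals $d_t(\hat\delta_j)$ for all but at most $k$ values of $t$.*

Because of the intercept, sums of the $X_t\psi_t$ lie in cosets of $\mathbb G=\mathbb Z\times\mathbb R^{k-1}$. Equip $\mathbb G$ with counting times Lebesgue measure, written $dg$.

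Call $t$ *far* if $|\varepsilon_t|>\|X_t\|$. Call $I\subset[n]$ *spaced* if its points are more than $p$ apart. Let $\mathcal F_I$ be generated by the set of far points of $I$ and by $Z_s$ at all other times $s$. Put $u_I=\sum_{t\in I\text{ far}}X_t\psi_t$. For far $t$ and $\|\delta\|\le1$, we have $\rho(\varepsilon_t-X_t'\delta)=\rho(\varepsilon_t)-\psi_tX_t'\delta$. Therefore,
$$\text{for }I\subset A,\quad\hat\delta_A(v)\text{ is an }\mathcal F_I\text{-measurable function of }u_I+v.\tag{A.4}$$

**Lemma 4.** *Let $I$ be spaced with $|I|\ge\sqrt n$. W.o.p., for all $g\in\mathbb G$, the conditional laws of $u_I$ and $u_I+g$ given $\mathcal F_I$ differ by at most $C(1+\|g\|)|I|^{-1/2}$ in total variation.*

For $h\subset A$ with $|h|=k$, let $X_h$ have rows $X_t'$, $t\in h$. Define $\delta_h=X_h^{-1}(\varepsilon_t)_{t\in h}$ and the parallelotope
$$P_h=-S_{A\setminus h}(\delta_h)-X_h'[\tau-1,\tau]^k.$$
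Put $v^*=v$ if $k\ge2$, and $v^*=\lceil|A|\tau+v\rceil-|A|\tau-\frac12$ if $k=1$.

**Lemma 5.** *The $P_h$ have disjoint interiors. W.o.p. they cover the ball of radius $C\sqrt n$, and $\hat\delta_A(y)=\delta_h$ for $y$ in this ball and interior to $P_h$.*

*Let $n^{1/4}\le N\le n^{1/2}$, and let $K(y)=N^{-k}K_0(y/N)$ for a fixed kernel $K_0$. Simultaneously for all $\|v\|\le N$ and all functions $F$,*
$$\int_{\mathbb G}K(g)F(\hat\delta_A(v+g))\,dg=\int_{\mathbb R^k}K(y-v^*)F(\hat\delta_A(y))\,dy+O_\prec\Big(N^{-2}\sup_{\|y\|\le3N}|F(\hat\delta_A(y))|\Big).$$

The last lemma is the central one. Let $c_1(X_t)$ and $c_2(X_t)$ have all moments. Put $\kappa=c_1+c_2$, $\mu(\delta)=E[\kappa(X_t)d_t(\delta)]$ and
$$R_j=\frac{\sqrt n}j\sum_{t\le j}\hat\zeta_{tj},\qquad\hat\zeta_{tj}=c_1(X_t)\int_{\tau-1}^\tau\hat d_{tj}(w)\,dw+c_2(X_t)\hat d_{tj}(\tau)-\mu(\hat\delta_j).\tag{A.5}$$
Let $L_j=\sqrt n\,j^{-1}\sum_{t\le j}g(Z_t)$, where $g$ is a fixed centered vector function with all moments that contains $\phi_t$ and $D^{-1}X_t\psi_t$. Denote the corresponding parts of $L_j$ by $\ell_j$ and $\boldsymbol\ell_j$. Put $G_j=(n/j)W(j/n)$ and $\mathbf G_j=(n/j)\mathbf W(j/n)$. A symbol without its index denotes the whole path.

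**Lemma 6.** *(i) $R_j\prec n^{-1/4}$, and $E[H(L)R_j]\prec n^{-1/2}\|H\|_1$ for every function $H$.*

*(ii) Let $\phi_t$ have the form (2), with jump $\kappa$, $\omega=1$, and coefficients $\phi_0(X_t),\phi_1(X_t)$ that have all moments. Suppose*
$$\theta_j=\ell_j+R_j+n^{-1/2}Q(L_j)+O_\prec(n^{-3/4}).\tag{A.6}$$
*Then, for even $\Phi$ with $|\Phi|\le C$,*
$$E\Phi(\theta)=E\Phi(G)-\frac1{4\sqrt n}\sum_{i,j}\frac n{i\vee j}E\big[\Gamma(\mathbf G_i-\mathbf G_j)\,\partial_i\partial_j\Phi(G)\big]+O_\prec\big(n^{-5/8}(1+\|\Phi\|_6)\big).$$

**Proof of Theorem 1:** Rescale $a$ so that $\omega=1$, and let $\theta_j=\sqrt n\,a'(\hat\alpha_j-\alpha_0)$.

*Step 1: stochastic expansion.* By Lemma 1(i), $E[X_td_t(\delta)]=-D\delta+Q(\delta)+O(\|\delta\|^3)$. Inserting this in (A.3) and using Lemma 3(ii) gives
$$\sqrt n\,\hat\delta_j=\boldsymbol\ell_j+\mathbf R_j+n^{-1/2}Q(L_j)+O_\prec(n^{-3/4}).\tag{A.7}$$
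Here $\mathbf R_j$ is (A.5) with $c_1=D^{-1}X_t$ and $c_2=0$. Hence (A.6) holds.

*Step 2: smoothing the test.* Put $V_n(x)=n^{-1}\sum_j(j/n)^2(x_j-x_n)^2$. The test rejects when $\theta_n^2>cV_n(\theta)$. Fix a small $\eta>0$ and let $\sigma=n^{-\eta}$. Take a univariate kernel $K_0$ of order $r\ge1/\eta$, and define
$$\varphi(z,v)=\int1\{(z+\sigma y)^2>cv\}K_0(y)\,dy.$$
Choose $e$ with $a'e=1$. Adding $n^{-1/2}yX_t'e$ to every error shifts every $\theta_j$ by $y$ and leaves $V_n(\theta)$ unchanged. Lemma 1(ii) and Taylor's formula therefore give, uniformly in $c$,
$$P\{\mathcal T_n>c\}=E\varphi(\theta_n,V_n(\theta))+O_\prec(n^{-1}).$$

Let $\chi:[0,\infty)\to[0,1]$ be smooth, zero on $[0,1]$ and one on $[2,\infty)$. Set $\Phi(x)=\varphi(x_n,V_n(x))\chi(V_n(x)/\sigma)$, which is even. The derivatives of $\varphi$ vanish unless $\sqrt{cv}\le|z|+1$, so
$$|\partial_z^l\partial_v^{l'}\varphi(z,v)|\le C(1+|z|)^{l'}\sigma^{-l-l'}v^{-l'}.$$
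Since $V_n$ is quadratic with $\|V_n\|_2\le C$, it follows that $\|\Phi\|_6\le C\sigma^{-12}$, uniformly in $c$.

We next show that the cutoff is harmless. Up to a boundary term, the Riemann sum error of a semimartingale is the stochastic integral of a deterministic function bounded by $1/n$. Applying this to $W(s)^2$ and $sW(s)$ gives $V_n(G)-V\prec n^{-1}$. The variable $V$ is a sum of infinitely many independent $\chi_1^2$ variables with positive weights, so it has all negative moments. Thus $V_n(G)>2\sigma$ w.o.p. Applying Lemma 6(ii) to $1-\chi(V_n/\sigma)$ yields $E[1-\chi(V_n(\theta)/\sigma)]\prec\sigma^{-6}n^{-5/8}$. Consequently,
$$P\{\mathcal T_n>c\}=E\Phi(\theta)+O_\prec(\sigma^{-6}n^{-5/8}).$$

*Step 3: the Gaussian terms.* The correction in Lemma 6(ii) equals $\frac12n^{-1/2}E[\Delta^0\cdot\nabla^2\Phi(G)]$, where $\Delta^0_{ij}=-n\Gamma(\mathbf G_i-\mathbf G_j)/\{2(i\vee j)\}$. Change coordinates to $z=x_n$ and $u_j=x_j-x_n$. The matrix $\Delta^0$ transforms like a covariance matrix. Its $(z,z)$ entry is zero, and its $(u_i,u_j)$ entry is
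$$\Delta^0_{ij}-\Delta^0_{in}-\Delta^0_{nj}=\Delta(i/n,j/n).$$
All entries depend only on $\mathbf U$, and $G_n=W(1)$ is independent of $(U,\mathbf U)$. The $(z,u_j)$ terms are odd in $z$, so they have expectation zero.

Let $F_c(v)=P\{\chi_1^2>cv\}$. Uniformly in $c$, we have $|v^lF_c^{(l)}(v)|\le C_l$. Convolution with $K_0$ at scale $\sigma$ changes the normal density by $O(\sigma^r)$ in every Schwartz seminorm. Hence
$$v^l\partial_v^l\{E\varphi(W(1),v)-F_c(v)\}=O(n^{-1}),\qquad l\le2.$$
We integrate out $G_n$ and replace $V_n(G)$ by $V$. In the correction we also replace sums by integrals, at a cost $\prec n^{-1/2}\cdot n^{-1/2}$. This gives
$$P\{\mathcal T_n>c\}=EF_c(V)+n^{-1/2}E\big[F_c'(V)\mathcal A+2F_c''(V)\mathcal B\big]+O_\prec(n^{-5/8+12\eta}).\tag{A.8}$$
Since $F_c'(v)=-\sqrt{c/(2\pi v)}\,e^{-cv/2}$, the second expectation is (3). As $\eta$ is arbitrary, (i) follows. The bounds on $F_c^{(l)}$ show that $\Psi$ is bounded, and (3) extends holomorphically to $\operatorname{Re}c>0$.

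*Step 4: small levels.* Craig's (1991) formula states that
$$F_c(v)=\frac2\pi\int_0^{\pi/2}e^{-\lambda v/2}\,d\vartheta,\qquad\lambda=c/\sin^2\vartheta\ge c.$$
Let $E_\lambda$ denote expectation under the law with density proportional to $e^{-\lambda V/2}$. Then
$$\Psi(c)=\frac2\pi\int_0^{\pi/2}\frac\lambda2\,E[e^{-\lambda V/2}]\;E_\lambda[\lambda\mathcal B-\mathcal A]\,d\vartheta.$$
For (5) it suffices to show that $\liminf_{\lambda\to\infty}E_\lambda[\lambda\mathcal B-\mathcal A]>0$.

Write $\mathbf U=\varrho U+\mathbf U^\perp$, where $\varrho=\operatorname{Cov}(\mathbf W(1),W(1))=\Omega a\ne0$ and $\mathbf U^\perp$ is independent of $U$. The tilt affects only $U$. It turns the Brownian bridge $sU(s)$ into the centered Gaussian process whose covariance is the Dirichlet Green function of $-d^2/ds^2+\lambda1_{[\epsilon,1]}$ on $[0,1]$. With $\nu=\sqrt\lambda$, the covariance of $U$ for $\epsilon\le s\le u\le1$ is therefore
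$$C_{su}=\frac{y(s)\sinh\nu(1-u)}{\nu\,y(1)\,su},\qquad y(s)=\epsilon\nu\cosh\nu(s-\epsilon)+\sinh\nu(s-\epsilon).$$
As $y(s)/s$ increases and $u^{-1}\sinh\nu(1-u)$ decreases, we have $0\le C_{su}\le C_{ss}\wedge C_{uu}$. Moreover, $2\nu\,su\,e^{\nu|s-u|}C_{su}$ is at most 2 when $\epsilon\nu\ge1$, and it tends to 1 locally uniformly on $(\epsilon,1)^2$.

For centered jointly Gaussian variables,
$$E[|Y|Y_1Y_2]=E|Y|\operatorname{Cov}(Y_1,Y_2)+\sqrt{2/\pi}\,\frac{\operatorname{Cov}(Y,Y_1)\operatorname{Cov}(Y,Y_2)}{\operatorname{sd}(Y)}.\tag{A.9}$$
Apply this to the three terms of $\Delta$, with $Y_1=U(s)$, $Y_2=U(u)$, and the regressor inside $\Gamma$ fixed at a value $X$.

The first part of (A.9) contributes $\lambda\iint s^2u^2C_{su}E_\lambda\Delta(s,u)\,ds\,du$ to $\lambda E_\lambda\mathcal B$. The kernel $\lambda suC_{su}$ is an approximate identity. The function $E_\lambda\Delta$ converges uniformly to a continuous limit, obtained by replacing $\mathbf U$ with $\mathbf U^\perp$. This contribution is thus $E_\lambda\mathcal A+o(1)$.

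The second part of (A.9) is nonnegative for $Y=X'\mathbf U(s)$ and for $Y=X'\mathbf U(u)$. The variable $Y=X'\{\mathbf U(s)-\mathbf U(u)\}$ enters $\Delta$ with a minus sign. It contributes a positive multiple of
$$\lambda(X'\varrho)^2(C_{ss}-C_{su})(C_{uu}-C_{su})/\operatorname{sd}(Y)\ge0.$$
For distinct interior $s,u$, the numerator tends to $(X'\varrho)^2/(4s^2u^2)$, while $\operatorname{sd}(Y)\le C\|X\|$. Since $f(0\mid X_t)\kappa(X_t)^2(X_t'\varrho)^2>0$ almost surely, Fatou's lemma gives a positive lower limit. ∎

**Proof of Theorem 2:** Fix a small $\eta>0$. In this proof, $\approx$ means equality up to $O_\prec(n^{-1+C\eta})$, with $C$ independent of $\eta$. By Lemma 3(ii), we may work with the $\hat\delta_{A_i}(0)$ and assume that $\mathcal E$ lies in the ball of radius $n^\eta$.

*Step 1: averaging over offsets.* Let $K_0$ be a kernel on $\mathbb R^k$ of order $r\ge1/\eta$. Write $K_\sigma$ for its rescaling to width $\sigma=n^{-2\eta}$, and $K$ for its rescaling to width $N=\sigma\sqrt m$. Let $K_1$ be a smooth bump of width $n^{1/2-\eta}$, normalized to be a probability density on $\mathbb G$.

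Choose $I_i\subset A_i$ of size proportional to $n$ such that $I=\bigcup_iI_i$ is spaced. Given $\mathcal F_I$, the $u_{I_i}$ are independent. Split $I_i$ into $r$ parts of comparable size. The conditional law $\nu$ of $u_{I_i}$ is then a convolution of $r$ laws, to each of which Lemma 4 applies. With $\mathbf 1$ the unit mass at zero, w.o.p.
$$\|\nu*(\mathbf 1-K_1)^{*r}\|_{TV}\le Cn^{-r\eta}.$$
Expanding the power shows that $\nu$ is within $O(n^{-1})$ of $\tilde\nu*K_1$, for a signed measure $\tilde\nu$ of total variation at most $2^r$.

By Poisson summation, the moments of $K$ over $\mathbb G$ and over $\mathbb R^k$ agree up to $O(N^{-C})$ for every $C$. Taylor's formula then gives $\|K_1*K-K_1\|_{TV}=O(n^{-r\eta})$. Hence $\|\nu*K-\nu\|_{TV}=O(n^{-1})$.

By (A.4), we may therefore average each estimator over offsets in $\mathbb G$ with weight $K$. Applying Lemma 5 to one window at a time shows that the probability in the theorem is
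$$\approx E\sum_{h_1,\dots,h_q}1_{\mathcal E}\big((\sqrt m\,\delta_{h_i})_{i\le q}\big)\prod_i\int_{P_{h_i}}K(y-0^*)\,dy,$$
where $h_i$ ranges over the $k$-subsets of $A_i$.

*Step 2: a density formula.* We use the change of variables behind the exact density formula of Koenker and Bassett (1978). Condition on everything except the errors indexed by $h=\bigcup_ih_i$, and substitute $(\varepsilon_t)_{t\in h_i}=X_{h_i}\delta_i$ with $\delta_i=\theta_i/\sqrt m$. The last display becomes $\int_{\mathcal E}\mathsf f_n(\theta)\,d\theta$, where
$$\mathsf f_n(\theta)=m^{-qk}E\sum_{h_1,\dots,h_q}f_h\big((X_{h_i}\delta_i)_i\big)\prod_i(\det X_{h_i})^2\int_{[\tau-1,\tau]^k}K_\sigma\big(s_i+m^{-1/2}e_{h_i}(w)\big)dw.$$
Here $s_i=m^{-1/2}S_{A_i}(\delta_i)$ and $e_{h_i}(w)=0^*+\sum_{t\in h_i}X_t\{w_t-\psi(\varepsilon_t-X_t'\delta_i)\}$.

Only a fraction $O(n^{-1})$ of the sets $h$ are not spaced. We may thus replace $f_h$ by $\prod_tf_t$ throughout, and the sum factorizes over $i$. By Taylor's formula and the Cauchy–Binet identity, the $i$th factor is
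$$\approx K_\sigma(s_i)\det\hat D_i+m^{-1/2}\nabla K_\sigma(s_i)'\Xi_i,\qquad\hat D_i=m^{-1}\sum_{t\in A_i}f_t(X_t'\delta_i)X_tX_t',$$
where
$$\Xi_i=m^{-k}\sum_{h_i}(\det X_{h_i})^2\prod_{t\in h_i}f_t(X_t'\delta_i)\int e_{h_i}(w)\,dw.$$
Expanding the determinant expresses $\Xi_i$ as a polynomial in averages of local variables. By (A.1), it is within $O_\prec(n^{-1/2+\eta})$ of a bounded nonrandom vector $\Xi$ that is free of $\theta$.

*Step 3: parity.* Put $\tilde s_i=s_i-Es_i$, $z_i=\tilde s_i-D\theta_i$ and $\ell_i^D=m^{-1/2}\sum_{t\in A_i}\{f_t(0)X_t'D^{-1}X_t-k\}$. Then $s_i\approx z_i+m^{-1/2}Q(\theta_i)$. Also $\det\hat D_i\approx\det D+m^{-1/2}l(\ell_i^D,\theta_i)$ for a linear form $l$. The $i$th factor is therefore
$$\approx(\det D)K_\sigma(z_i)+m^{-1/2}\big\{K_\sigma(z_i)\,l(\ell_i^D,\theta_i)+\nabla K_\sigma(z_i)'(\Xi+Q(\theta_i))\big\}.$$
In the product over $i$, the coefficient of $m^{-1/2}$ is odd jointly in $(\tilde s,\ell^D,\theta)$. By Lemma 2(i) and (iii), we may replace $(\tilde s,\ell^D)$ in this coefficient by a centered Gaussian vector whose law is free of $\theta$. The expectation is then odd in $\theta$.

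For the leading term we need the covariance of $\tilde s$. At nonzero lags, the autocovariances of $X_t\psi(\varepsilon_t-X_t'\delta)$ have uniformly bounded first and second derivatives in $\delta$, by Lemma 1(i). The same holds at lag zero, because $\psi^2$ is an affine function of $\psi$. This step uses disjointness: each observation is evaluated at only one $\delta$. Lags beyond $\log^2n$ are negligible, and covariances across windows are $\prec n^{-1}$. Thus
$$\operatorname{Cov}(\tilde s)\approx I_q\otimes J+m^{-1/2}\Sigma_1(\theta),$$
with $\Sigma_1$ linear and its coefficients $\prec1$. Third moments of the summands are Lipschitz in $\delta$, so $E[\tilde s^{\otimes3}]$ is $\approx$ its value at $\theta=0$.

The correction from Lemma 2(ii) is a third derivative of an even function of $\theta$. The correction from Lemma 2(iii) is a linear function times a second derivative. Both are odd in $\theta$. The main term is the $N(0,I_q\otimes\Omega)$ density, up to $O(\sigma^r)$. Hence, uniformly for $\|\theta\|\le n^\eta$, $\mathsf f_n$ is $\approx$ this density plus an odd function. The odd function integrates to zero over $\mathcal E$. ∎

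## B Proofs of Theorems 3 and 4

Rescale $a$ so that the relevant long-run variance is one. Bars denote averages over $t\le j$, and $L_j$ is enlarged to contain all centered averages that appear. Define
$$r_t(\delta)=(\varepsilon_t-X_t'\delta)d_t(\delta)=-X_t'\delta\int_0^1d_t(u\delta)\,du.\tag{B.1}$$
Both ES estimators are regression equivariant, as Step 2 of the proof of Theorem 1 requires.

**Proof of Theorem 3:** (i) At $\delta=\hat\delta_j$, the normal equations read
$$\overline{XX'1\{\varepsilon>X'\delta\}}\,(\hat\beta_j-\beta_0)=\overline{X\xi1\{\varepsilon>0\}}-\overline{XX'\gamma\,d(\delta)}+\overline{XX'd(\delta)}\,\delta+\overline{Xr(\delta)}.$$
By Lemmas 1(i) and 3, $\overline{XX'd(u\delta)}$ is linear in $u\delta$ up to $O_\prec(n^{-3/4})$, uniformly in $u\in[0,1]$. Hence the last two terms are $Q(\delta)+O_\prec(n^{-5/4})$. The matrix on the left is $(1-\tau)D_*$, plus $n^{-1/2}$ times a linear function of $L_j$, plus $O_\prec(n^{-3/4})$. Also,
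$$-E[X_tX_t'\gamma\,d_t(\delta)]=\Lambda\delta+Q(\delta)+O(\|\delta\|^3).$$
Invert the matrix, insert (A.7), and use the first identity in (A.3). Then $\theta_j=\sqrt n\,a'(\hat\beta_j-\beta_0)$ satisfies (A.6), with $c_1=b'\Lambda D^{-1}X_t$ and $c_2=-b'X_tX_t'\gamma$. Steps 2 and 3 of the proof of Theorem 1 give (4) and the analyticity of $\Psi$.

(ii) If $\kappa\equiv0$, then $\Psi\equiv0$. For the converse, note that $\int_0^\infty c^{z-1}F_c(v)\,dc=z^{-1}v^{-z}E[(\chi_1^2)^z]$ for $z>0$. The form of $\Psi$ in (A.8) gives
$$\int_0^\infty c^{z-1}\Psi(c)\,dc=E[(\chi_1^2)^z]\;E\big[2(z+1)V^{-z-2}\mathcal B-V^{-z-1}\mathcal A\big].$$
The last expectation is an entire function of $z$ and equals $-E\mathcal A$ at $z=-1$. So $\Psi\equiv0$ forces $E\mathcal A=0$. Since $\Delta(s,s)=\Gamma(\mathbf U(s))$ and $\mathbf U(s)$ is nondegenerate for $s<1$, this implies $\kappa(X_t)=0$ almost surely.

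The function (7) is a polynomial in $x_t$, which has a density. Its quadratic part is $-(b_{-1}'x_t)(\gamma_{-1}'x_t)$, where the subscript deletes the first coordinate. Thus $\kappa\equiv0$ requires $\gamma_{-1}=0$ or $b_{-1}=0$. In the first case $\Lambda=\gamma_1D$, and in the second $b'\Lambda=b_1\gamma'D$. Either identity gives $\kappa\equiv0$. Finally, $b_{-1}=0$ means that $a$ is proportional to the first column of $D_*$, which is $E[X_t]$.

(iii) A nonzero analytic function has isolated zeros. The nonzero polynomial $\kappa(X_t)$ is almost surely nonzero, so Step 4 applies whenever $\varrho\ne0$. ∎

**Proof of Theorem 4:** We have $(\varepsilon_t-X_t'\delta)^+=\varepsilon_t^+-X_t'\delta\,1\{\varepsilon_t>0\}+r_t(\delta)$. Therefore, at $\delta=\hat\delta_j$,
$$(1-\tau)\overline{XX'}(\tilde\beta_j-\beta_0)=\overline{X\{\varepsilon^+-(1-\tau)X'\gamma\}}-\overline{XX'\psi}\,\delta+\overline{Xr(\delta)}.$$
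Let $\tilde\zeta_t(\delta)=b'X_tr_t(\delta)-E[b'X_tr_t(\delta)]$. The subtracted mean is $Q(\delta)+O(\|\delta\|^3)$. By (B.1) and Lemma 3(i),
$$\tilde R_j:=\frac{\sqrt n}j\sum_{t\le j}\tilde\zeta_t(\hat\delta_j)\prec n^{-3/4}.$$
Use (A.7), with $\ell_j$ now built from $\tilde\phi_t$. For a constant matrix $\Pi$,
$$\theta_j:=\sqrt n\,a'(\tilde\beta_j-\beta_0)=\ell_j+n^{-1/2}\{Q(L_j)+L_j'\Pi\mathbf R_j\}+\tilde R_j+O_\prec(n^{-1}).$$

Let $\Phi$ be even and bounded, and suppress the factor $1+\|\Phi\|_6$ in error terms. Since $\theta_j-\ell_j\prec n^{-1/2}$,
$$E\Phi(\theta)=E\Phi(\ell)+\sum_jE[\partial_j\Phi(\ell)(\theta_j-\ell_j)]+O_\prec(n^{-1}).$$
Lemma 2(ii) gives $E\Phi(\ell)=E\Phi(G)+O_\prec(n^{-1})$. The function $\sum_j\partial_j\Phi(\ell)Q(L_j)$ is odd, so the $Q$ terms contribute $O_\prec(n^{-1})$ by Lemma 2(i). The terms with $\mathbf R_j$ contribute $O_\prec(n^{-1})$ by Lemma 6(i).

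For $\tilde R_j$, (B.1) and Lemmas 1(i) and 3(ii) give
$$E|\tilde\zeta_t(\hat\delta_j)|\prec n^{-1},\qquad E\big|\tilde\zeta_t(\hat\delta_j)-\tilde\zeta_t(\hat\delta_{[j]\setminus B_1}(0))\big|\prec n^{-3/2}.$$
Deleting the block $B_1$ from $\ell$ changes it by $O_\prec(n^{-1/2})$. Hence deleting $B_1$ from both $\ell$ and $\hat\delta_j$ changes $E[\partial_j\Phi(\ell)\tilde\zeta_t(\hat\delta_j)]$ by $O_\prec(n^{-3/2}\|\partial_j\Phi\|_1)$. The resulting expectation is negligible by decoupling. Summing over $t$ and $j$ gives
$$E\Phi(\theta)=E\Phi(G)+O_\prec\big(n^{-1}(1+\|\Phi\|_6)\big).$$
Repeating Steps 2 and 3 of the proof of Theorem 1 with this bound in place of Lemma 6(ii) proves the theorem. ∎

## C Proofs of Lemmas 1–5

**Proof of Lemma 1:** (i) The density $f_h$ is proportional to the product of the transition densities that involve the errors indexed by $h$. This gives locality and factorization. For any multi-index $\iota$,
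$$\sup|\partial^\iota f_h|\le\int|\partial_1\cdots\partial_{|h|}\partial^\iota f_h|.$$
The right side is the conditional expectation of the absolute value of a polynomial in derivatives of $\log\pi$. It has all moments by Assumption 2 and Jensen's inequality.

(ii) Condition on $Z_{1-p},\dots,Z_0$, and let $\Lambda_l$ be the $l$th derivative at $y=0$ of the logarithm of the shifted joint density. Shifts preserve Lebesgue measure. Hence, at every $y$, the $r$th derivative in question is bounded by the expected absolute value of a fixed polynomial in $\Lambda_1,\dots,\Lambda_r$.

For $l\ge2$, $\Lambda_l$ is $n^{-l/2}$ times a sum of $O(n)$ variables with all moments, so $\Lambda_l\prec1$. Apart from $p$ boundary terms,
$$\Lambda_1=-n^{-1/2}\sum_tX_t'e\,f_t'(\varepsilon_t)/f_t(\varepsilon_t).$$
The summands are local and centered, so $\Lambda_1\prec1$ by (A.1). ∎

**Proof of Lemma 2:** We use Stein's local expansion; see Barbour (1990) for expansions of smooth functionals of partial sums. Fix $t$, and let $e_l$ be the part of $\ell$ coming from $B_l$. Then $|e_l|_\infty\prec n^{-1/2}$.

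Expand $F(\ell)$ to second order around $\ell-e_1$, and expand the resulting gradient around $\ell-e_2$. Move all Hessians to $\ell-e_3$. Decoupling gives
$$E[g_tF(\ell)]=E[g_te_1]\cdot E\nabla F(\ell-e_2)+E[g_t\,e_1\otimes(e_2-e_1/2)]\cdot E\nabla^2F(\ell-e_3)+O_\prec(n^{-3/2}\|F\|_3).$$
The variable $e_2$ is centered and decoupled from $\ell-e_3$, so $E\nabla F(\ell-e_2)=E\nabla F(\ell)+O_\prec(n^{-1}\|F\|_3)$. Decoupling also identifies the two coefficients, after symmetrization, with $E[g_t\ell]$ and $\frac12E[g_t\ell^{\otimes2}]$. The latter is therefore $\prec n^{-1}$, which bounds $E[\ell^{\otimes3}]$. We obtain
$$E[g_tF(\ell)]=E[g_t\ell]\cdot E\nabla F(\ell)+\tfrac12E[g_t\ell^{\otimes2}]\cdot E\nabla^2F(\ell)+O_\prec(n^{-3/2}\|F\|_3).$$

Let $\ell_u=\sqrt u\,\ell+\sqrt{1-u}\,G$, with $G$ independent of $\ell$. Apply the last identity to the partial derivatives of $\Phi$, and integrate by parts in $G$. This yields
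$$\frac d{du}E\Phi(\ell_u)=\tfrac12\{\operatorname{Cov}(\ell)-\operatorname{Cov}(G)\}\cdot E\nabla^2\Phi(\ell_u)+\tfrac{\sqrt u}4E[\ell^{\otimes3}]\cdot E\nabla^3\Phi(\ell_u)+O_\prec(n^{-1}\|\Phi\|_4).$$
Stopping the expansions one order earlier proves (i), also with $\ell_u$ in place of $\ell$. Applying that bound to $\nabla^3\Phi$ and integrating over $u$ proves (ii). Part (iii) follows by interpolating between the two Gaussian laws and differentiating twice. ∎

**Proof of Lemma 3:** (i) For fixed arguments, each summand has variance at most $C\|\delta_1-\delta_2\|$. Apply (A.1) on a net of mesh $n^{-2}$. Near a net point $\delta$, the variation of $d_t$ is at most $1\{|\varepsilon_t-X_t'\delta|\le n^{-2}\|X_t\|\}$. The sum of these indicators, weighted by $|c(X_t)|$, is $\prec1$ by (A.1).

(ii) Almost surely, at most $k$ residuals vanish at any $\delta$. Every subgradient of the objective at $\delta$ is therefore
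$$|A|\{D\delta+\mathsf r(\delta)\}-S_A(0)-v-M_A(\delta)+O_\prec(1),\tag{C.1}$$
where $M_A$ is built from $c(X_t)=X_t$, $\mathsf r(0)=0$ and $\nabla\mathsf r(\delta)=O(\|\delta\|)$. On the sphere of radius $n^{-1/2+\eta}$, its inner product with $\delta$ is positive w.o.p. By convexity, all minimizers, constrained or not, lie inside this sphere.

Setting (C.1) to zero gives the linear representation. Subtracting two such equations and writing $\mathsf d$ for the difference of the minimizers gives
$$|A|D\mathsf d=v_1-v_2+O_\prec\big(1+(n\|\mathsf d\|)^{1/2}+n^{1/2}\|\mathsf d\|\big).$$
This first yields $n\mathsf d\prec1+\|v_1-v_2\|$, and then (A.2). Finally, $\hat\delta_A(v_1)$ is a minimizer for $A\setminus B$ with offset $v_1+\sum_{t\in A\cap B}w_tX_t$, for some $w_t\in[\tau-1,\tau]$. So (A.2) gives the last claim.

(iii) That $\hat\delta_j=\hat\alpha_j-\alpha_0$ w.o.p. was shown in (ii). Replace the $t$th term of the objective by $\tau(\varepsilon_t-X_t'\delta)$. The old and new objectives are convex and agree on the open half-space $\{X_t'\delta<\varepsilon_t\}$. Being the lexicographically smallest minimizer of a convex function is a local property. Hence, if this minimizer lies in the half-space for one objective, it is the same point for the other. This proves the first identity in (A.3).

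By optimality, there are $\hat w_t\in[\tau-1,\tau]$ with $\sum_{t\le j}\hat w_tX_t=0$, and $\hat w_t=\psi(\varepsilon_t-X_t'\hat\delta_j)$ at nonzero residuals. Thus $\hat\delta_j$ is a minimizer for $[j]\setminus\{t\}$ with offset $\hat w_tX_t$. Monotonicity of subgradients gives
$$X_t'\hat\delta_{[j]\setminus\{t\}}(wX_t)\le X_t'\hat\delta_j\le\varepsilon_t\qquad\text{for }\tau-1\le w<\hat w_t,$$
and the reverse inequalities for $\hat w_t<w\le\tau$. For each $w$, equality of the outer terms has probability zero, because the left one does not involve $\varepsilon_t$. Integrating over $w$ gives $\hat w_t=\psi_t+\int_{\tau-1}^\tau\hat d_{tj}(w)\,dw$. This proves the remaining claims. ∎

**Proof of Lemma 4:** We use the coupling of Mineka (1973). Given $\mathcal F_I$, the summands of $u_I$ are independent, because no transition density involves two points of $I$. The law $\nu_t$ of a summand has a positive density on
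$$(\{\tau\}\times\tau\mathcal X)\cup(\{\tau-1\}\times(\tau-1)\mathcal X).$$
Let $o_t(g)$ be the mass of the minimum of $\nu_t$ and its translate by $g$. Set $o_t=0$ if $t$ is not far.

Fix $x_0\in\mathcal X$ and let $g_0=(1,x_0')'$. For far $t$ we have $o_t(g_0)>0$, since $(\tau-1)g_0+g_0=\tau g_0$ and $\mathcal X$ is open. Translation is continuous in $L^1$. Hence, for some $r_0>0$ and $\mathcal S=\{\pm g_0\}\cup\{(0,z')':\|z\|\le r_0\}$, the local variable $\inf_{g\in\mathcal S}o_t(g)$ has positive mean. By (A.1), its sum over $I$ is at least $|I|/C$ w.o.p.

For $g\in\mathcal S$, the law $\nu_t$ has a component of mass $o_t(g)$ under which the summand equals another variable plus $g$ times an independent fair Bernoulli variable. Let $\mathsf N$ count the summands drawn from this component. A Binomial$(\mathsf N,1/2)$ law and its unit shift differ by at most $C(1+\mathsf N)^{-1/2}$ in total variation. Also $E[(1+\mathsf N)^{-1}\mid\mathcal F_I]\le1/\sum_to_t(g)$. This proves the bound for $g\in\mathcal S$. Every $g\in\mathbb G$ is a sum of at most $C(1+\|g\|)$ elements of $\mathcal S$. ∎

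**Proof of Lemma 5:** The set $P_h$ is the subdifferential of $\sum_{t\in A}\rho(\varepsilon_t-X_t'\delta)$ at $\delta_h$. For an offset in its interior, $\delta_h$ is the unique unconstrained minimizer. Whenever an unconstrained minimizer exists, some vertex $\delta_h$ is one. Together with Lemma 3(ii), this proves the tiling claims. Each tile has diameter $\prec1$.

We claim that, for every affine function $l$,
$$\int_{\mathbb G}(l\,1_{P_h})(v^*+g)\,dg=\int_{P_h}l(y)\,dy.\tag{C.2}$$
This is a simple instance of polynomial reproduction by box splines (de Boor, Höllig and Riemenschneider, 1993).

Let $k\ge2$, and parametrize $P_h$ by a uniform $w\in[\tau-1,\tau]^k$. Because of the intercept, the first coordinate of the image is a constant minus $\sum_tw_t$. Modulo one, this sum is uniform and independent of each single $w_t$. That proves (C.2) for almost every coset of $\mathbb G$. No facet of $P_h$ has constant first coordinate. So the left side is continuous in $v$, the tile boundaries are null sets, and (C.2) holds for every coset.

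For $k=1$, $\hat\delta_A(v)$ is the order statistic of rank $\lceil|A|\tau+v\rceil$. Thus $\hat\delta_A(v+g)=\hat\delta_A(v^*+g)$. The points $v^*+g$ are the midpoints of the tiles, which gives (C.2).

On each tile, $F(\hat\delta_A(\cdot))$ is constant and $K(\cdot-v^*)$ is affine up to $O_\prec(N^{-k-2})$. The relevant tiles have total volume $O(N^k)$. Summing (C.2) over them proves the lemma. ∎

## D Proof of Lemma 6

An offset of order one moves the estimator by order $n^{-1}$, and (A.2) does not resolve this movement. The next lemma identifies its conditional mean.

**Lemma 7.** *Let $I\subset A$ be spaced with $|I|=\lfloor n^{3/4}\rfloor$, and let $v\prec1$ be $\mathcal F_I$-measurable. Then*
$$E[\hat\delta_A(v)-\hat\delta_A(0)\mid\mathcal F_I]=|A|^{-1}D^{-1}(v^*-0^*)+O_\prec(n^{-9/8}).$$

**Proof:** Take a nonnegative kernel $K$ of width $N=n^{1/4}$. By Poisson summation, its integral over $\mathbb G$ is one up to a negligible error. By (A.2),
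$$\mathsf d(g):=\hat\delta_A(v+g)-\hat\delta_A(g)\prec n^{-1}$$
uniformly on its support. Apply (A.4) and Lemma 4 to $\mathsf d$ truncated at $n^{-1+\eta}$. This gives
$$E[\mathsf d(0)\mid\mathcal F_I]=E\Big[\int_{\mathbb G}K(g)\mathsf d(g)\,dg\ \Big|\ \mathcal F_I\Big]+O_\prec(n^{-1}N|I|^{-1/2}).$$
Use Lemma 5 with $F(\delta)=\delta-\hat\delta_A(0)$, for which the supremum is $\prec N/n$. Up to $O_\prec(1/(nN))$, the integral equals
$$\int_{\mathbb R^k}\{K(y-v^*)-K(y-0^*)\}\{\hat\delta_A(y)-\hat\delta_A(0)\}\,dy.$$
The first factor has $L^1$ norm $\prec N^{-1}$. The second is $|A|^{-1}D^{-1}y+O_\prec(N^{1/2}/n)$ by (A.2). The linear part integrates to the stated value, and every error is $\prec n^{-9/8}$. ∎

**Proof of Lemma 6:** Put $\zeta_t(\delta)=\kappa(X_t)d_t(\delta)-\mu(\delta)$. A superscript $B$ indicates that the observations in $B$ are deleted. Thus $\hat\delta_j^B=\hat\delta_{[j]\setminus B}(0)$, and $L^B$ omits the corresponding summands.

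Whenever $\delta\prec n^{-1/2}$, we have $|d_t(\delta)|\le1\{|\varepsilon_t|\le n^{-1/2+\eta}\}$ w.o.p. So for such arguments, random or not, Lemma 1(i) gives
$$E|\zeta_t|\prec n^{-1/2},\qquad E|\zeta_s\zeta_t|\prec n^{-1}\quad(s\ne t).\tag{D.1}$$
By Lemma 3(ii), all thresholds in $\hat\zeta_{tj}$ are within $O_\prec(n^{-1})$ of $X_t'\hat\delta_j^{B_l}$, which does not involve $\varepsilon_t$. Hence
$$E|\hat\zeta_{tj}-\zeta_t(\hat\delta_j^{B_l})|\prec n^{-1},\qquad l=1,2.\tag{D.2}$$

(i) By Lemma 3(iii),
$$R_j=\sqrt n\,j^{-1}\Big\{\sum_{t\le j}\zeta_t(\hat\delta_j)+O_\prec(1)\Big\},\tag{D.3}$$
which is $\prec n^{-1/4}$ by Lemma 3(i). By (D.1) and (D.2),
$$E[H(L)\hat\zeta_{tj}]=E[H(L^{B_1})\zeta_t(\hat\delta_j^{B_1})]+O_\prec(n^{-1}\|H\|_1).$$
The expectation on the right is negligible by decoupling. Summing over $t$ proves (i).

(ii) Taylor's formula gives, with the factor $1+\|\Phi\|_6$ suppressed,
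$$E\Phi(\theta)=E\Phi(G)+\sum_jE[\partial_j\Phi(\ell)R_j]+\tfrac12\sum_{i,j}E[\partial_i\partial_j\Phi(\ell)R_iR_j]+O_\prec(n^{-3/4}).\tag{D.4}$$
Here we applied Lemma 2(ii) to the even function $\Phi$, and Lemma 2(i) to the odd function $\sum_j\partial_j\Phi(\ell)Q(L_j)$.

Write $\Gamma_j=\Gamma(\boldsymbol\ell_j)$ and $\Gamma_{ij}=\Gamma(\boldsymbol\ell_i-\boldsymbol\ell_j)$. We prove that, for $\|F\|_1\le1$ and for odd $H$ with $\|H\|_4\le1$,
$$E[F(\ell)R_iR_j]=\frac1{2\sqrt n}\frac n{i\vee j}E[F(\ell)(\Gamma_i+\Gamma_j-\Gamma_{ij})]+O_\prec(n^{-5/8}),\tag{D.5}$$
$$E[H(\ell)R_j]=-\frac1{2\sqrt n}\sum_i\frac n{i\vee j}E[\partial_iH(\ell)\Gamma_j]+O_\prec(n^{-5/8}).\tag{D.6}$$

Insert these in (D.4). The terms with $\Gamma_i$ and $\Gamma_j$ cancel, leaving the asserted correction with $(\ell,\boldsymbol\ell)$ in place of $(G,\mathbf G)$. To pass to the Gaussian vectors, mollify the Lipschitz function $\Gamma$ at scale $\varsigma=n^{-1/6}$ and apply Lemma 2(i). The cost is $\prec n^{-1/2}(\varsigma+n^{-1/2}\varsigma^{-2})\prec n^{-2/3}$. It remains to prove (D.5) and (D.6).

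*Proof of (D.5).* Let $\bar\zeta_s$ be the convolution of $\zeta_s$ with a nonnegative kernel of width $n^{-3/4}$, and put $\bar M_i=\sum_{s\le i}\bar\zeta_s$. By Lemma 3(i), smoothing changes this sum by $O_\prec(n^{1/8})$, and $\nabla\bar M_i\prec n^{7/8}$. With (D.3),
$$E[F(\ell)R_iR_j]=\frac n{ij}\sum_{t\le j}E[F(\ell)\bar M_i(\hat\delta_i)\hat\zeta_{tj}]+O_\prec(n^{-5/8}).$$
In the $t$th term, replace $\hat\zeta_{tj}$ by $\zeta_t(\hat\delta_j^{B_1})$, then $\ell$ by $\ell^{B_1}$, and then $\hat\delta_i$ by $\hat\delta_i^{B_1}$. Since $\bar M_i\prec n^{1/4}$ at these arguments, (D.1) and (D.2) show that the three costs are $\prec n^{-3/4}$, $n^{-3/4}$ and $n^{-5/8}$.

Now split $\bar M_i$. The terms with $s\notin B_1$ are negligible by decoupling. Those with $s\in B_1\setminus\{t\}$ contribute $O_\prec(n^{-1})$ by (D.1). The term $s=t$ is present when $t\le i$. For it we decouple $Z_t$ and use, for nonrandom $\delta_1,\delta_2\prec n^{-1/2}$,
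$$E[\bar\zeta_t(\delta_1)\zeta_t(\delta_2)]=\tfrac12\{\Gamma(\delta_1)+\Gamma(\delta_2)-\Gamma(\delta_1-\delta_2)\}+O_\prec(n^{-3/4}).$$
This holds because the intervals from $0$ to $y_1$ and from $0$ to $y_2$ overlap in length $(|y_1|+|y_2|-|y_1-y_2|)/2$. Finally, restore $\ell$ and substitute $\hat\delta_j^{B_1}=n^{-1/2}\boldsymbol\ell_j+O_\prec(n^{-3/4})$, and likewise for $i$. There are $i\wedge j$ contributing values of $t$, which gives (D.5).

*Proof of (D.6).* We evaluate each $E[H(\ell)\hat\zeta_{tj}]$ up to $O_\prec(n^{-9/8})$. Write it as $T_1+T_2$, where
$$T_1=E[H(\ell)\zeta_t(\hat\delta_j^{B_1})],\qquad T_2=E\big[H(\ell)\{\hat\zeta_{tj}-\zeta_t(\hat\delta_j^{B_1})\}\big].$$

In $T_1$, expand $H$ around $\ell^{B_1}$. The constant term is negligible by decoupling, and the second-order remainder contributes $O_\prec(n^{-3/2})$. In the linear term, delete the larger block $B_2$ from the gradient and from the estimator, at a cost $\prec n^{-3/2}$. Decoupling gives
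$$T_1=\sum_i\frac{\sqrt n}i\sum_{s\in B_1\cap[i]}E\big[\partial_iH(\ell^{B_2})\,\mathsf c_{s-t}(\hat\delta_j^{B_2})\big]+O_\prec(n^{-3/2}),$$
where $\mathsf c_r(\delta)=E[\phi_{t+r}\kappa(X_t)d_t(\delta)]$. For bounded vectors $l_r$,
$$\mathsf c_r(\delta)=l_r'\delta-\tfrac12\Gamma(\delta)1\{r=0\}+O(\|\delta\|^2).$$
For $r\ne0$, this follows by integrating $\varepsilon_t$ against $f_t$. For $r=0$, put $y=X_t'\delta$. By (2), the leading part of $E[\phi_td_t(\delta)\mid X_t]$ is $-f(0\mid X_t)\{(\phi_0+\kappa/2)y+\kappa|y|/2\}$.

Restore $\ell$ and substitute $\hat\delta_j^{B_2}=n^{-1/2}\boldsymbol\ell_j+O_\prec(n^{-3/4})$. The function $\partial_iH(\ell)\,l_r'\boldsymbol\ell_j$ is odd, so Lemma 2(i) disposes of the linear parts. Hence
$$T_1=-\frac12\sum_{i\ge t}\frac1iE[\partial_iH(\ell)\Gamma_j]+O_\prec(n^{-5/4}).$$
Summing over $t\le j$ and multiplying by $\sqrt n/j$ gives the main term of (D.6).

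It remains to show that $T_2\prec n^{-9/8}$. Choose a spaced set $I\subset[j]\setminus B_2$ with $\lfloor n^{3/4}\rfloor$ points, and put $H^\circ=H(\ell^{B_2\cup I})$. By (A.1), $H^\circ-H(\ell)\prec n^{-1/8}$. By (D.2), replacing $H(\ell)$ with $H^\circ$ costs $O_\prec(n^{-9/8})$.

Neither $H^\circ$ nor the thresholds in the indicators involve $\varepsilon_t$. Integrate these indicators against $f_t$, and linearize $\mu$. With $A=[j]\setminus B_1$, the expression in braces in $T_2$ may then be replaced, up to $O_\prec(n^{-3/2})$, by
$$-f_t(0)X_t'\Big\{c_1\int_{\tau-1}^\tau\mathsf e(w)\,dw+c_2\,\mathsf e(\tau)\Big\}-\nabla\mu(0)'\{\hat\delta_j-\hat\delta_A(0)\},\tag{D.7}$$
where $\mathsf e(w)=\hat\delta_{[j]\setminus\{t\}}(wX_t)-\hat\delta_A(0)$.

Except on an event of probability $\prec n^{-1/2+\eta}$, no $s\in B_1$ has $|\varepsilon_s|\le n^{-1/2+\eta}$. The corresponding terms of the objective are then linear near all the minimizers involved. Therefore
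$$\hat\delta_{[j]\setminus\{t\}}(wX_t)=\hat\delta_A\Big(wX_t+\sum_{s\in B_1\cap[j],\,s\ne t}X_s\psi_s\Big),\qquad\hat\delta_j=\hat\delta_A\Big(\sum_{s\in B_1\cap[j]}X_s\psi_s\Big).$$
Both sides are within $O_\prec(n^{-1})$ of $\hat\delta_A(0)$. So these substitutions change (D.7) by $O_\prec(n^{-3/2})$ in mean.

The offsets, the coefficients in (D.7) and $H^\circ$ are all $\mathcal F_I$-measurable. Lemma 7 gives
$$T_2=n^{-1}E[H^\circ\Upsilon]+O_\prec(n^{-9/8}),$$
where $\Upsilon\prec1$ is a function of $(Z_s)_{s\in B_1}$. By decoupling, the expectation factorizes. Since $H$ is odd, Lemma 2(i) gives $EH^\circ=EH(\ell)+O_\prec(n^{-1/8})\prec n^{-1/8}$. Thus $T_2\prec n^{-9/8}$, which proves (D.6). ∎
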